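\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathcal{R}}

\begin{document}

\title{Exact Repair with Nonlocal Correlations:\\ Entanglement Does Not Help for $k\le4$, but\\ Non-Signaling Boxes Attain the Cut-Set Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider exact-repair regenerating codes in which storage and repair messages are classical, but the helpers and the replacement node share nonlocal correlations. Arbitrary entanglement leaves the $(5,4,4)$ rate region unchanged. The same holds for every $(n,k,d)$ with $k\le4$, and for two boundary segments beyond the cut-set bound when $k$ is larger. In contrast, with a non-signaling box shared by all these parties, exact repair attains the entire functional-repair region for every $(n,k,d)$, with zero error.
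\end{abstract}

\section{Introduction}

In an $(n,k,d)$ regenerating code, any $k$ of $n$ nodes determine a file, and a failed node is rebuilt by a newcomer that downloads from any $d$ helpers. Under functional repair, the tradeoff between storage and bandwidth is the cut-set bound \cite{Dimakis}. Tian showed that exact repair is strictly more expensive \cite{Tian433}, and found in \cite{Tian544} that for $(5,4,4)$ codes the extra cost is described by two inequalities,
\begin{align}
5\alpha+10\beta\ge 3B,\qquad 15\alpha+10\beta\ge 6B. \label{eq:tian}
\end{align}
Here $B$ is the file size, $\alpha$ the storage per node, and $\beta$ the bandwidth per helper.

The exact-repair region has since been determined for $k=d$ \cite{TianAll}, for $k=3$ \cite{Sasidharan}, for $k=4$ \cite{Mohajer}, and for linear codes with any parameters \cite{Linear}. These converses take each repair message to be a function of its sender's content. They therefore do not cover helpers that produce their messages by measuring an entangled state, a resource known to reduce communication in other multiparty problems \cite{BDHT}. Hu {\em et al.} studied entangled helpers that send quantum messages. They found the functional-repair tradeoff \cite{Hu1} and matched it by exact repair when $d\ge2k-2$ \cite{Hu2}. We know of no published converse beyond the cut-set bounds that allows entanglement.

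This note asks how much power the repair process can be given before (\ref{eq:tian}) fails. We prove that both inequalities, and their analogues for all $(n,k,d)$, hold under arbitrary entanglement. We then construct codes that violate both, and meet the cut-set bound, using correlations constrained only by the requirement that they carry no signal. Thus the cut-set bound is all that follows from no-signaling, whereas (\ref{eq:tian}) separates quantum from general non-signaling correlations, in the way information causality \cite{IC} does for two parties.

\section{The Rate Regions with Nonlocal Correlations}
\label{sec:main}

Let $n>d\ge k\ge2$ and $p=d-k+1$. The file is uniform on a set of size $2^B\ge2$. Node $i$ stores a function $W_i$ of the file with at most $2^\alpha$ values, and any $k$ nodes determine the file. To repair node $j$ from a set $D$ of $d$ helpers, each $l\in D$ sends the newcomer one classical message $S_{l\to j}$ from an alphabet of size at most $2^\beta$. There is no other communication. Each repair may consume a resource that depends on $(j,D)$ but not on the file. We compare three cases.
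\begin{itemize}
\item {\em Classical.} There is no resource.
\item {\em Entangled.} The helpers and the newcomer hold the $d+1$ registers of a quantum state of any finite dimension. Helper $l$ applies a measurement chosen according to $W_l$ and sends the outcome. The newcomer applies a measurement chosen according to the messages, and its outcome is the estimate of $W_j$.
\item {\em Non-signaling.} The same parties share a box $P(s,v\,|\,w,s')$, in which helper $l$ has input $w_l$ and output $s_l$, and the newcomer has input $s'$ and output $v$. Summing over any one party's output must remove the dependence on that party's input, whether or not $w$ comes from a file. The helpers input their contents and send their outputs. The newcomer inputs $s'=s$, and so obtains the estimate $v$ with probability $\sum_sP(s,v\,|\,w,s)$.
\end{itemize}
A pair $(\bar\alpha,\bar\beta)$ is achievable if some sequence of codes has $\limsup\alpha/B\le\bar\alpha$ and $\limsup\beta/B\le\bar\beta$, while the largest error probability $P_e$ of a repair tends to zero. The three regions satisfy $\R_{\rm cl}\subseteq\R_{\rm ent}\subseteq\R_{\rm ns}$. Our results are the following two theorems.

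\begin{theorem}
\label{thm:ent}
Every pair in $\R_{\rm ent}$ satisfies
\begin{align}
1&\le\sum_{i=0}^{k-1}\min\{\bar\alpha,(d-i)\bar\beta\},\label{eq:cut}\\
1&\le k\bar\alpha-\binom k2\bar\beta+\kappa(d\bar\beta-\bar\alpha),\qquad\text{where }\kappa=\frac{k(3d-k-1)}{3(2d-k)},\label{eq:A}\\
\bar\beta&\ge\sum_{i=0}^{k-2}p^i\Big[\bar\alpha-p\bar\beta-(i+1)\big((k-1)\bar\alpha+p\bar\beta-1\big)\Big].\label{eq:B}
\end{align}
For $k\le4$ these conditions characterize $\R_{\rm ent}$, and $\R_{\rm ent}=\R_{\rm cl}$. For $k\ge5$, each of (\ref{eq:A}) and (\ref{eq:B}) holds with equality along a common boundary segment of the two regions.
\end{theorem}

\begin{theorem}
\label{thm:ns}
For every $(n,k,d)$, the region $\R_{\rm ns}$ consists of all pairs satisfying the cut-set bound (\ref{eq:cut}). Each such pair is achievable by codes with $P_e=0$.
\end{theorem}

\begin{figure}
\centering
\begin{tikzpicture}
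\draw[->] (0,0)--(8.8,0) node[right]{$\bar\alpha$};
\draw[->] (0,0)--(0,5) node[above]{$\bar\beta$};
\draw[thick] (1.2,4.8)--(1.2,4.25)--(1.867,3)--(3.2,1.75)--(7.2,0.5)--(8.4,0.5);
\draw[thick,dashed] (1.867,3)--(2.629,1.571)--(4.533,0.778)--(7.2,0.5);
\fill (1.2,4.25) circle(1.6pt) node[right]{\small$(\frac14,\frac14)$};
\fill (1.867,3) circle(1.6pt) node[above right]{\small$(\frac4{15},\frac15)$};
\fill (3.2,1.75) circle(1.6pt) node[above right]{\small$(\frac3{10},\frac3{20})$};
\fill (7.2,0.5) circle(1.6pt) node[above right]{\small$(\frac25,\frac1{10})$};
\draw (2.629,1.571) circle(1.6pt) node[below left]{\small$(\frac27,\frac17)$};
\draw (4.533,0.778) circle(1.6pt) node[below left]{\small$(\frac13,\frac19)$};
\end{tikzpicture}
\caption{Boundaries of $\R_{\rm cl}=\R_{\rm ent}$ (solid) and $\R_{\rm ns}$ (dashed where different) for $(5,4,4)$ codes.\label{fig:region}}
\end{figure}

For $(5,4,4)$ codes, (\ref{eq:A}) and (\ref{eq:B}) reduce to (\ref{eq:tian}); see Fig.~\ref{fig:region}. These two bounds are proved in Section~\ref{sec:converse}. Theorem~\ref{thm:ns}, which also gives (\ref{eq:cut}), is proved in Section~\ref{sec:box}.

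The achievability claims of Theorem~\ref{thm:ent} follow from the classical cascade codes \cite{Cascade}. For every $n$ and each mode $\mu=1,\dots,k$, these have
\begin{align*}
\alpha_\mu=\sum_{i=0}^\mu(p-1)^{\mu-i}\binom ki,\qquad
\beta_\mu=\sum_{i=1}^\mu(p-1)^{\mu-i}\binom{k-1}{i-1},\qquad
B_\mu=k\alpha_\mu-\binom k{\mu+1},
\end{align*}
with $0^0=1$. Modes $1$ and $2$ meet (\ref{eq:A}) with equality, since
\begin{align}
(\alpha_1,\beta_1)=(d,1),\qquad \beta_2=d-1,\qquad d\beta_2-\alpha_2=(k-1)(2d-k)/2.\label{eq:modes}
\end{align}
For $k\ge3$, modes $k-2$ and $k-1$ meet (\ref{eq:B}) with equality, since
\begin{align*}
\alpha_\mu-p\beta_\mu&=\binom{k-1}\mu,& (k-1)\alpha_\mu+p\beta_\mu-B_\mu&=\binom{k-1}{\mu+1},\\
\beta_{k-1}&=\sum_{i=0}^{k-2}p^i,& \beta_{k-2}&=\sum_{i=0}^{k-2}(k-2-i)p^i.
\end{align*}
Modes $k-1$ and $k$ lie on the cut-set line $(k-1)\bar\alpha+p\bar\beta=1$. Mode $1$ has the least $\bar\beta$, and mode $k$ the least $\bar\alpha$, that (\ref{eq:cut}) permits. When $k\le4$, every two consecutive modes thus lie on a common bounding line, and space sharing attains the whole boundary.

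One qubit and two classical bits are interchangeable under free entanglement, by teleportation and superdense coding. Theorem~\ref{thm:ent} therefore applies to messages of $\beta_q$ qubits, with $\beta=2\beta_q$. It also settles the $(5,4,4)$ case of the model in \cite{Hu2}, where the newcomer holds no entanglement.

\begin{corollary}
\label{cor:q}
Suppose that only the helpers share entanglement, each sends $\beta_q=\bar\beta_qB$ qubits, and repair has zero error. The $(5,4,4)$ rate region is then given by
\[
4\bar\alpha\ge1,\quad 3\bar\alpha+2\bar\beta_q\ge1,\quad 15\bar\alpha+20\bar\beta_q\ge6,\quad 40\bar\beta_q\ge3.
\]
\end{corollary}

\section{A Converse Proof for Entangled Repair}
\label{sec:converse}

Restrict the code to $d+1$ nodes. Write $[a]=\{1,\dots,a\}$, $W_A=(W_i)_{i\in A}$, $W=W_{[d+1]}$, and $L=[d+1]\setminus[k]$, so that $|L|=p$. Let $E^j_A$ denote the registers that the nodes of $A$ hold for the repair of node $j$; the newcomer counts as node $j$. Entropies are von Neumann entropies. We use the chain rule, data processing, and the fact that a classical variable has nonnegative conditional entropy \cite{Wilde}. Put $\gamma=H_b(P_e)+P_e\alpha$, where $H_b$ is the binary entropy. Along an achieving sequence, $\gamma/B\to0$.

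A single message can be pure noise, with its meaning held in other registers. Yet we cannot attach all the other registers to every message, since a register is consumed when its owner measures it. We therefore choose the order of the measurements, and attach to each message only registers that are still intact. An expression containing $E_A^j$ and messages $S_{l\to j}$ with $l\notin A$ refers to the state in which those helpers have measured and the nodes of $A$ have not. Whether any other helper has measured does not affect this state. No entropy below mixes two different repairs.

All auxiliary variables $Z$ are classical and are generated from $W$ with fresh randomness. Hence $E^j_A$ is independent of $(W,Z)$. Moreover, for $l\notin A$,
\begin{align}
\text{the state of $(S_{l\to j},E_A^j)$ given $(W,Z)$ depends only on $W_l$.}\label{eq:local}
\end{align}
A {\em copy of $Z$ at node $l$} is a fresh sample from the law of $Z$ given $W_l$, and copies at different nodes are independent given $W$. This device comes from \cite{ZY} and was brought to exact repair in \cite{TianAll}. By (\ref{eq:local}), replacing $Z$ by its copy at $l$ preserves the joint state of $(Z,W_l,S_{l\to j},E^j_A)$.

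\begin{lemma}
\label{lem:chain}
Let $j\in A$, list the nodes outside $A$ as $l_1,\dots,l_r$, and put $A_i=A\cup\{l_1,\dots,l_{i-1}\}$. Then
\begin{align}
H(W_j\,|\,W_{A\setminus j},E^j_A,S_{l_1\to j},\dots,S_{l_r\to j})&\le\gamma,\label{eq:fano}\\
H(W_j\,|\,W_{A\setminus j},Z)&\le\gamma+\sum_{i=1}^rH(S_{l_i\to j}\,|\,Z,E^j_{A_i}).\label{eq:chain}
\end{align}
\end{lemma}

\begin{proof}
The conditioning system in (\ref{eq:fano}) suffices to carry out all remaining measurements of the repair. Data processing and Fano's inequality give (\ref{eq:fano}). Now let
\[
\phi_i=H(W_j\,|\,W_{A\setminus j},Z,E^j_{A_i},S_{l_i\to j},\dots,S_{l_r\to j}).
\]
Then $\phi_1\le\gamma$, and $\phi_{r+1}$ equals the left side of (\ref{eq:chain}). Discarding $E^j_{l_i}$ from the conditioning in $\phi_{i+1}$ cannot lower the entropy. Adding $S_{l_i\to j}$ in its place yields $\phi_i$, and lowers the entropy by at most $H(S_{l_i\to j}|Z,E^j_{A_i})$. Sum over $i$.
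\end{proof}

The bounds (\ref{eq:A}) and (\ref{eq:B}) follow from the next two propositions.

\begin{prop}
\label{prop:A}
Every code with entangled repair satisfies $B\le k\alpha-\binom k2\beta+\kappa(d\beta-\alpha)+z\gamma$, where $z$ depends only on $k$ and $d$.
\end{prop}

\begin{proof}
Let $h_a$ be the average of $H(W_l|W_A)$ over $|A|=a$ and $l\notin A$. Let $t_a$ be the average of $H(S_{l\to j}|W_A,E_A^j)$ over $|A|=a$, $j\in A$ and $l\notin A$. Then $B=\sum_{a=0}^{k-1}h_a$. With $\Delta_a=\alpha-h_a+at_a$, we claim that
\begin{align}
h_c&\le p\beta+\sum_{a=c+1}^{k-1}(\beta-t_a)+\gamma,&&0\le c\le k-1,\tag{F$_c$}\\
\sum_{a=k-m}^{k-1}h_a&\le\sum_{a=1}^{m-1}\Delta_a+p\Delta_m+m\gamma,&&1\le m\le k-1.\tag{G$_m$}
\end{align}
In each case we work with one labeling of the nodes and then average over all labelings.

{\em Proof of (F$_c$).} This adapts Duursma's ordered repair bound \cite{Duursma}. Put $j=c+1$ and $Y=(W_{[c]},E^j_{[j]})$. By (\ref{eq:fano}) and the chain rule,
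\[
H(W_j|W_{[c]})=H(W_j|Y)\le\gamma+\sum_{a=j}^{d}I(W_j;S_{a+1\to j}\,|\,Y,S_{j+1\to j},\dots,S_{a\to j}).
\]
The $p$ terms with $a\ge k$ are each at most $\beta$. For $a<k$, the system $(W_j,Y,S_{j+1\to j},\dots,S_{a\to j})$ can be produced from $(W_{[a]},E^j_{[a]})$. That term is therefore at most $\beta-H(S_{a+1\to j}|W_{[a]},E^j_{[a]})$.

{\em Proof of (G$_m$).} Put $C=[k]\setminus[m]$. Let $J_l=[l-1]$ for $2\le l\le m$, and $J_l=[m]$ for $l\in L$. For these $l$, let $Z_l$ be a copy of $W_{J_l}$ at node $l$, and let $Z=(Z_l)_l$. Since $H(Z|W)=\sum_lH(Z_l|W_l)$,
\[
I(W;Z)\le\sum_lI(W_l;Z_l)\le\sum_l\big(\alpha-H(W_l|W_{J_l})\big).
\]
For $j\le m$, apply (\ref{eq:chain}) with $A=C\cup[j]$, listing first $j+1,\dots,m$ and then $L$. The listed helpers are exactly those with $j\in J_l$, and the registers attached to helper $l$ include $E^j_{J_l}$. Thus
\[
H(W_j|W_C,W_{[j-1]},Z)\le\gamma+\sum_{l:\,j\in J_l}H(S_{l\to j}|Z_l,E^j_{J_l})
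=\gamma+\sum_{l:\,j\in J_l}H(S_{l\to j}|W_{J_l},E^j_{J_l}).
\]
Insert both estimates into $H(W_{[m]}|W_C)\le I(W;Z)+\sum_{j\le m}H(W_j|W_C,W_{[j-1]},Z)$. After averaging, helper $l$ contributes $\Delta_{|J_l|}$, which gives (G$_m$).

{\em Choice of multipliers.} Given $\frac12\ge\nu_1\ge\dots\ge\nu_{k-1}\ge0$, define
\[
\Theta_k=0,\qquad \Theta_a=\frac{\nu_a+(p-1)\Theta_{a+1}}p\quad(1\le a\le k-1).
\]
Downward induction gives $0\le\Theta_{a+1}\le\Theta_a\le\nu_a$. Next define
\[
\nu_1'=\frac12,\qquad \nu'_a=\frac1{a(a-1)}\sum_{b=1}^{a-1}b\,(1-\Theta_{k-b})\quad(2\le a\le k-1).
\]
For $a\ge2$, the numbers $2\nu'_a$ are running weighted averages of a nonincreasing sequence in $[0,1]$. Hence $\nu\mapsto\nu'$ maps the above compact convex set continuously into itself. Take a fixed point, by Brouwer's theorem, and put
\[
\theta_a=\Theta_a-\Theta_{a+1},\qquad \lambda_0=\tfrac12,\qquad\lambda_a=1-\Theta_{k-a}-\nu_a\qquad(1\le a\le k-1).
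\]
These numbers are nonnegative, and $p\theta_a+\Theta_{a+1}=\nu_a$. The fixed point equation gives $(a+1)\nu_{a+1}=a\nu_a+\lambda_a$ for $1\le a\le k-2$. Therefore $\sum_{c<a}\lambda_c=a\nu_a$ for $1\le a\le k-1$.

Add the inequalities (F$_c$) with weights $\lambda_c$, the inequalities (G$_m$) with weights $\theta_m$, and $h_0\le\alpha$ with weight $\frac12$. The term $\Delta_a$ receives weight $\nu_a$, so every $t_a$ cancels. Collected on the left, $h_0$ has weight $1$, and $h_a$ has weight $\lambda_a+\Theta_{k-a}+\nu_a=1$ for $a\ge1$. We obtain
\begin{align}
B=\sum_{a=0}^{k-1}h_a\le x\alpha+y\beta+z\gamma,\label{eq:xy}
\end{align}
where $x,y,z$ depend only on $k$ and $d$. Table~\ref{tab:sum} displays this sum for $(5,4,4)$.

{\em The values of $x$ and $y$.} Any numbers that make all the added inequalities tight also make (\ref{eq:xy}) tight. With $\gamma=0$, we use two such assignments.
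\begin{itemize}
\item Take $\beta=1$, $\alpha=d$, $h_a=d-a$ and $t_a=0$, so that $\Delta_a=a$. Both sides of (F$_c$) equal $d-c$, and both sides of (G$_m$) equal $pm+\binom m2$.
\item Take $\beta=d-1$, $\alpha=p\beta+\binom{k-1}2$, $h_a=\alpha-\binom a2$ and $t_a=d-a$, so that $\Delta_a=a\beta-\binom a2$. Here (F$_c$) is tight because $\beta-t_a=a-1$. Both sides of (G$_m$) vanish at $m=0$, and both grow by $p\beta+(m-1)(k-2)-\binom{m-1}2$ from $m-1$ to $m$.
\end{itemize}
The resulting triples $(\alpha,\beta,\sum_ah_a)$ are those of modes $1$ and $2$. By (\ref{eq:modes}), the vectors $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ are linearly independent. The form $x\alpha+y\beta$ agrees with $k\alpha-\binom k2\beta+\kappa(d\beta-\alpha)$ on both, and hence everywhere.
\end{proof}

\begin{table}
\centering
\caption{Proposition~\ref{prop:A} for $(5,4,4)$ codes with $\gamma=0$. Each row is a nonnegative linear form, and the total says that $10\alpha+20\beta\ge6B$.\label{tab:sum}}
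\medskip
\begin{tabular}{|c|cc|cccc|ccc|}
\hline
&$\alpha$&$\beta$&$h_0$&$h_1$&$h_2$&$h_3$&$t_1$&$t_2$&$t_3$\\\hline
$3(h_0\le\alpha)$&$3$&&$-3$&&&&&&\\
$3\,$(F$_0$)&&$12$&$-3$&&&&$-3$&$-3$&$-3$\\
(F$_1$)&&$3$&&$-1$&&&&$-1$&$-1$\\
$2\,$(F$_2$)&&$4$&&&$-2$&&&&$-2$\\
(F$_3$)&&$1$&&&&$-1$&&&\\
(G$_1$)&$1$&&&$-1$&&$-1$&$1$&&\\
$2\,$(G$_3$)&$6$&&&$-4$&$-4$&$-4$&$2$&$4$&$6$\\\hline\hline
total&$10$&$20$&$-6$&$-6$&$-6$&$-6$&&&\\\hline
\end{tabular}
\end{table}

The second proof turns Mohajer's classical argument for $k=4$ \cite[Sec.~V]{Mohajer} into a recursion. Copies are made only at nodes of $L$, so the registers of $[k]$ can be attached to all their messages at once.

\begin{prop}
\label{prop:B}
Put $\delta=\alpha-p\beta-\gamma$ and $\epsilon=(k-1)\alpha+p\beta+\gamma-B$. Every code with entangled repair satisfies $\beta\ge\sum_{i=0}^{k-2}p^i\big(\delta-(i+1)\epsilon\big)$.
\end{prop}

\begin{proof}
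For $l\in L$ and $i\in[k]$, write $T_{l,i}=(S_{l\to i},E^i_{[k]})$. Define
\[
e_0=u_0=0,\qquad e_{r+1}=\epsilon+pe_r,\qquad u_{r+1}=\delta+pu_r-e_{r+1}.
\]
Then $e_r=\epsilon\sum_{i=0}^{r-1}p^i$ and $u_r=\sum_{i=0}^{r-1}p^i(\delta-(i+1)\epsilon)$. We show that for each $0\le r\le k-1$ there are variables $(V_l)_{l\in L}$, each generated from $W_l$ with its own randomness, such that
\begin{align}
I(W_l;V_l\,|\,T_{l,i})\le e_r,\qquad I(V_l;T_{l,i})\ge u_r\qquad\text{for all }l\in L,\ i\le k-r.\label{eq:ind}
\end{align}
The case $r=k-1$ proves the proposition, because $I(V_l;T_{l,1})=I(V_l;S_{l\to1}|E^1_{[k]})\le\beta$.

For $r=0$ take constants. Suppose that (\ref{eq:ind}) holds for some $r\le k-2$. Put $j=k-r$, $A=[k]\setminus j$ and $Y=(W_A,V_L)$, and fix $l\in L$ and $i<j$. Since $W_{[k]}$ determines $W_l$, applying (\ref{eq:chain}) to the set $[k]$ gives
\begin{align}
H(W_l|Y)\le H(W_j|Y)\le\gamma+\sum_{l'\in L}H(S_{l'\to j}|V_{l'},E^j_{[k]})\le\gamma+p(\beta-u_r)=\alpha-\delta-pu_r.\label{eq:big}
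\end{align}

Now write $T=T_{l,i}$ and $S'=(S_{l'\to i})_{l'\in L\setminus l}$. The chain rule gives
\[
I(W_l;Y|T)\le I(W_l;W_A|T)+H(S'|W_A,T)+I(W_l;V_L|W_A,S',T).
\]
The $k$ nodes of $A\cup\{l\}$ determine the file, so by (\ref{eq:local}) the first term equals $H(W_A|T)-B+H(W_l)$. Also,
\[
H(W_A,S'|T)\le(k-2)\alpha+(p-1)\beta+H(W_i|W_{A\setminus i},S',T)\le(k-2)\alpha+p\beta+\gamma.
\]
For the last step, discard $E^i_j$ from $T$, add the one missing message $S_{j\to i}$ at a cost of at most $\beta$, and use (\ref{eq:fano}). The third term satisfies
\begin{align*}
I(W_l;V_L|W_A,S',T)&=H(V_L|W_A,S',T)-H(V_L|W)\\
&\le\sum_{l'\in L}\big[H(V_{l'}|T_{l',i})-H(V_{l'}|W_{l'})\big]=\sum_{l'\in L}I(W_{l'};V_{l'}|T_{l',i})\le pe_r,
\end{align*}
because $(S',T)$ contains every $T_{l',i}$. Together these estimates give
\begin{align}
I(W_l;Y|T)\le e_{r+1}-\alpha+H(W_l)\le e_{r+1}.\label{eq:small}
\end{align}
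By (\ref{eq:local}), $I(Y;T)=H(W_l)-H(W_l|Y)-I(W_l;Y|T)$. By (\ref{eq:big}) and the first inequality of (\ref{eq:small}), this is at least $u_{r+1}$. Copies of $Y$ at the nodes of $L$ therefore satisfy (\ref{eq:ind}) for $r+1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:q}]
Teleportation converts the code into one with entangled repair, $\beta=2\beta_q$ and $\gamma=0$. The first three bounds then follow from Theorem~\ref{thm:ent}. When $\gamma=0$, Proposition~\ref{prop:A} uses $\alpha$ only as an upper bound on each $H(W_i)$. By Holevo's bound, $4\beta_q$ is also such an upper bound. Hence $3B\le5(4\beta_q)+10(2\beta_q)$.

For achievability we use layered codes \cite{Layered} over $\mathbb F_5$. Each set of $s$ nodes stores $s$ symbols that sum to zero, one per node, so a lost symbol is determined by a sum over $m=s-1$ helpers. For $m=2,3,4$, two such sums can be delivered with one qudit per helper, by the stabilizer method also used in \cite{Hu2}. Let $b=(1,\dots,1,1-m)\in\mathbb F_5^m$. Its entries are nonzero and sum to zero, so the Pauli operators $\mathsf X^{\otimes m}$ and $\bigotimes_l\mathsf Z^{b_l}$ commute. The helpers share a common eigenvector. Helper $l$, holding $(x_l,y_l)$, applies $\mathsf X^{x_l/b_l}\mathsf Z^{y_l}$ and sends its qudit. Measuring the two operators reveals $\sum_ly_l$ and $\sum_lx_l$. Running two instances of the layered code with $s=3,4,5$ thus gives $(\bar\alpha,\bar\beta_q)=(\frac3{10},\frac3{40})$, $(\frac4{15},\frac1{10})$ and $(\frac14,\frac18)$. These are the corners of the stated region.
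\end{proof}

\section{A Construction with Non-Signaling Boxes}
\label{sec:box}

With a non-signaling box, a counting condition on the stored contents suffices for repair. Our box depends on the newcomer's input only through the set of helpers whose outputs it reproduces. Boxes of this form are familiar from channel coding \cite{CLMW,FF}; see in particular the authentication solution of Yao and Jafar \cite{YJ}.

\begin{prop}
\label{prop:box}
Fix $j$, $D$ and a positive integer $N$. Suppose that for every $I\subseteq D$, each value of $W_I$ is consistent with at most $N^{d-|I|}$ values of $W_j$. Then some non-signaling box repairs node $j$ with zero error, using messages from an alphabet of size $dN+1$.
\end{prop}

\begin{proof}
Let $w=(w_l)_{l\in D}$ be any input and $v$ any value of $W_j$. Put $g_I(v|w)=d^{\,d-|I|}$ if some file has $W_I=w_I$ and $W_j=v$, and $g_I(v|w)=0$ otherwise. Note that $g_I$ depends on $w$ only through $w_I$. Define
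\[
f_I(v|w)=\sum_{I\subseteq U\subseteq D}(-1)^{|U|-|I|}g_U(v|w).
\]
Let $c_i$ count the sets $U\supseteq I$ with $|U\setminus I|=i$ and $g_U(v|w)\ne0$. Consistency is inherited by subsets, so each set counted by $c_{i+1}$ is a one-element extension of a set counted by $c_i$. Hence $c_{i+1}\le dc_i$. The sum $f_I=d^{\,d-|I|}\sum_i(-1)^ic_id^{-i}$ therefore alternates with terms of nonincreasing size, and
\begin{align}
0\le f_I(v|w)\le g_I(v|w),\qquad \sum_vf_I(v|w)\le(dN)^{d-|I|}.\label{eq:mass}
\end{align}

For $s,s'\in\{0,\dots,dN\}^D$, let $I=\{l:s_l=s'_l\}$ and set
\[
P(s,v\,|\,w,s')=\frac1{(dN+1)^d}\cdot\frac{f_I(v|w)}{(dN)^{d-|I|}}.
\]
Give the newcomer one more output $\bot$, with the mass that brings the total for each $s$ to $(dN+1)^{-d}$. By (\ref{eq:mass}), $P$ is a probability distribution.

Summing over the newcomer's output leaves $s$ uniform, whatever $s'$ is. Next fix a helper $l$, and let $I$ be the set of the other helpers on which $s$ and $s'$ agree. One value of $s_l$ agrees with $s_l'$ and $dN$ values do not, so
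\[
\sum_{s_l}P(s,v\,|\,w,s')=\frac{f_{I\cup\{l\}}(v|w)+f_I(v|w)}{(dN+1)^d(dN)^{d-|I|-1}}.
\]
In the numerator, all terms $g_U$ with $l\in U$ cancel, and the rest do not involve $w_l$. The same independence follows for $\bot$ by subtraction. The box is thus non-signaling.

In an actual repair $s'=s$, so $I=D$. The hypothesis for $I=D$ says that $f_D=g_D$ is the indicator of the true value of $W_j$. The newcomer outputs this value with probability one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
Let $(\bar\alpha,\bar\beta)$ satisfy (\ref{eq:cut}). Take a prime power $q\ge n$ and a positive integer $\tau$, and put $a=\lceil\tau\bar\alpha\rceil$ and $b=\lceil\tau\bar\beta\rceil$. Let $m_i=\min\{a,(d-i)b\}$ for $0\le i<k$, and $m_i=0$ for $i\ge k$. For each $i\in[k]$, store $m_{i-1}-m_i$ independent codewords of an $[n,i]$ Reed--Solomon code over $\mathbb F_q$, with one symbol of each codeword on each node.

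Every node holds $m_0\le a$ symbols. The file has $\sum_{i<k}m_i\ge\tau$ symbols, and any $k$ nodes determine it. Any $i\le d$ nodes determine all the codewords of dimension at most $i$, which leaves at most $q^{m_i}\le q^{(d-i)b}$ possibilities for another node. Proposition~\ref{prop:box} applies with $N=q^b$ and gives $\beta\le b\log_2q+\log_2(d+1)$. Letting $\tau\to\infty$ proves achievability.

For the converse, fix $j$, $D$ and $A\subseteq D$. Modify the repair so that the newcomer inputs the true messages of $A$ and uniform guesses for the others. By the non-signaling conditions for $D\setminus A$, the law $Q(v|w_A)$ of its output does not depend on $w_{D\setminus A}$. Keeping only the terms in which all guesses are right shows that
\[
\sum_sP(s,v\,|\,w,s)\le2^{(d-|A|)\beta}Q(v|w_A).
\]
The estimate $\hat W_j$ of the unmodified repair therefore has $I(W_j;\hat W_j|W_A)\le(d-|A|)\beta$. Fano's inequality gives $H(W_j|W_A)\le\min\{\alpha,(d-|A|)\beta\}+\gamma$, and the chain rule over $k$ nodes yields (\ref{eq:cut}).
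\end{proof}

For a concrete $(5,4,4)$ example, store one $[5,3]$ and one $[5,4]$ codeword over $\mathbb F_{2^{21}}$. Then $B=147$, $\alpha=42$ and $\beta=\log_2(2^{23}+1)<23.01$. We get $5\alpha+10\beta<441=3B$ and $15\alpha+10\beta<882=6B$, so both inequalities in (\ref{eq:tian}) fail.

\section{Conclusion}

With classical messages, the $(5,4,4)$ exact-repair region, and every region with $k\le4$, is the same with or without entanglement. General non-signaling correlations remove the penalty for exact repair altogether. For $k\ge5$, our converse does not reach the $k-4$ segments between modes $2$ and $k-2$, and we do not know whether entanglement can help there. The smallest open case is the classical bound $6\alpha+5\beta\ge2B$ for $(6,5,5)$ codes \cite{TianAll}.

\end{document}
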